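\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rf}{R^{\mathrm{fix}}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Optimal Dependence of the Regret on Expert Agreement\\ in Bandits with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a learner can gain from agreement among the experts in bandits with expert advice. For every sequence of sets of recommended distributions, we characterize the minimax expected regret up to one logarithmic factor, provided that the number of experts is polynomially large. For a single set $\Theta$ and long horizons, the rate is $\Gamma(\Theta)\sqrt{T\log N}$, where $\Gamma(\Theta)$ is the largest sum of standard deviations of the action probabilities under a prior on $\Theta$. This can be polynomially smaller than the best known bound, which is based on the chi-squared capacity, and than the regret of any learner that samples its action from an expert. In particular, a bounded chi-squared radius suffices for $\tilde O(\sqrt T)$ regret with any number of actions. When the advice is fixed, we remove the dependence on the number of experts altogether, and we obtain nearly matching bounds for every set of uniform policies with a common support size.
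\end{abstract}

\section{Introduction}
In bandits with expert advice \cite{auer}, a learner picks one of $K$ actions in each of $T$ rounds, after seeing $N$ experts recommend distributions over the actions. EXP4 has regret $O(\sqrt{KT\log N})$, which is nearly optimal in the worst case \cite{kale,chase}. The problem should be easier when the experts agree. McMahan and Streeter \cite{mcmahan} confirmed this by replacing $K$ with $\cS(\Theta)=\sum_j\max_{\theta\in\Theta}\theta(j)$, where $\Theta$ is the set of recommended distributions, or \emph{policies}. Eldowa, Cesa-Bianchi, Metelli, and Restelli \cite{itw} asked for the optimal dependence on $\Theta$ when the advice is fixed, and gave bounds that vanish as the policies become identical. For general advice, the state of the art is $\sqrt{\log N\sum_t\cC(\Theta_t)}$, where $\cC(\Theta_t)$ is the chi-squared capacity of the recommendations in round $t$ \cite{jmlr}; the logarithm was later improved in \cite{jair}.

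The algorithms of \cite{itw,jmlr,jair} are \emph{mediated}: they draw an expert, and then draw the action from that expert's distribution. In \cite{itw,jmlr} this is part of the protocol, and the lower bounds proved there for particular families of policy sets rely on it. The original protocol of \cite{auer}, also used in \cite{jair}, lets the learner play any action. We show that this freedom changes the rates polynomially, and we find the optimal dependence on the recommendations in the original protocol.

Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) determines the minimax regret for every sequence $\Theta_1,\dots,\Theta_T$, up to a factor $O(\log T)$ and an additive constant. The lower bound needs $N$ to be at least polynomial in $T$ and $\log K$, while the upper bound holds for all $N$. The rate is expressed through a smoothed version of $\cS-1$, which is the value of a linear program. For a single set $\Theta$ it has a closed form. If $T\ge K\log N$ and $N$ is at least polynomial in $K$ and $1/\Gamma(\Theta)$, then the minimax regret is
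\begin{equation}\label{eq:gamma}
\Gamma(\Theta)\sqrt{T\log N},\qquad\text{where}\qquad \Gamma(\Theta)=\max_{\tau}\sum_{j=1}^K\sqrt{\Var_{\theta\sim\tau}\theta(j)},
\end{equation}
up to a factor $O(\log K)$ (Theorem~\ref{thm:closed}). Here $\tau$ ranges over the distributions on $\Theta$. We always have $\Gamma^2\le\cC$, and there are instances with $\Gamma\le1$ on which every mediated learner suffers $\Omega(T^{2/3})$ regret. Our algorithm cuts every recommendation into slices of mass $1/2,1/4,\dots$, draws one slice index before the game starts, and runs EXP4 on that slice alone.

For fixed advice, we prove a bound of $10\sqrt{\cS(\Theta)T}$, with no factor $\log N$ (Theorem~\ref{thm:menu}). We then refine it (Theorem~\ref{thm:fixed}) to a bound that is tight, up to powers of $\log T$ and an additive constant, for all sets of uniform policies with a common support size (Theorem~\ref{thm:flat}).

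Several ingredients come from earlier work. The quantity $\cS$ is Shtarkov's sum \cite{shtarkov}, and smoothing by discarding a small mass is standard in one-shot information theory \cite{renner}. Within a slice we use the analysis of EXP4 from \cite{jmlr}. Planting a good expert among random ones is the basis of the worst-case lower bounds in \cite{ito,chase}. Subsampling the actions is common in many-armed bandits \cite{quantile}, and bounds independent of $K$ for comparators of bounded density appear in \cite{zhu}. Rejection sampling serves as a coupling device in smoothed online learning \cite{haghtalab,block}. Finally, an advantage of playing outside the comparator class was recently observed for first-order bounds \cite{firstorder}.

\section{Problem Formulation}
Let $K,N,T\ge2$, and let $\Delta_{K-1}$ be the set of distributions over $[K]$. Before the game, the environment fixes losses $\ell_t\in[0,1]^K$ and advice $\theta_{t,i}\in\Delta_{K-1}$ for all $t\in[T]$ and $i\in[N]$. In round $t$, the learner sees $(\theta_{t,i})_{i\in[N]}$, chooses any action $A_t\in[K]$, and observes $\ell_t(A_t)$. As in \cite{jair}, the regret is
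\[
R_T=\E\sum_{t=1}^T\ell_t(A_t)-\min_{i\in[N]}\sum_{t=1}^T\ip{\theta_{t,i}}{\ell_t}.
\]
A \emph{policy set} is a nonempty finite subset of $\Delta_{K-1}$. Given policy sets $\Theta_1,\dots,\Theta_T$, we denote by $R_T^*$ the minimax regret when the advice is only constrained by $\theta_{t,i}\in\Theta_t$. Our lower bounds allow the learner to know these sets, whereas Algorithm~\ref{alg} does not use them. We denote by $\Rf(\Theta)$ the minimax regret with \emph{fixed} advice: there is one expert for each $\theta\in\Theta$, and it recommends $\theta$ in every round.

For vectors, $|x|$ is the $\ell_1$ norm, while $x\wedge y$ (the minimum), $x_+$, and inequalities are coordinatewise. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

\section{Sliced EXP4 Regret Analysis}

\subsection{A Smoothed Measure of Disagreement}
For $v\in[0,1)$, define
\begin{equation}\label{eq:V}
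\V_v(\Theta)=\min\big\{|u| : u\ge0,\ |\theta\wedge u|\ge1-v\ \ \forall\theta\in\Theta\big\}-(1-v).
\end{equation}
Thus $u$ must cover all but a mass $v$ of each policy, and $\V_v\ge0$ is the overhead of covering them all at once. A minimizer $u$ satisfies
\begin{equation}\label{eq:excdef}
|(\theta-u)_+|\le v\quad\text{and}\quad|(u-\theta)_+|\le\V_v(\Theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}
The quantity $\V_v$ is monotone in $\Theta$, and $\V_0=\cS-1$ is the generalized total variation of \cite{itw}.

Let $r_j=\max_\theta\theta(j)-\min_\theta\theta(j)$, and let $\cS^*=\sum_jr_j$ be the index introduced in \cite{itw}. Taking $u$ proportional to the coordinatewise maximum, respectively minimum, of the policies shows that
\begin{equation}\label{eq:range}
\V_v\le\V_0\le\cS^*,\qquad\text{and}\qquad\V_v=0\ \text{ for } v\ge\cS^*.
\end{equation}
The dual of \eqref{eq:V} will provide the hard instances for our lower bounds.

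\begin{lemma}\label{lem:dual}
If $\V_v(\Theta)>0$, there are a distribution $\tau$ on $\Theta$, a number $\gamma>0$, and a map $\phi:\Theta\to[-1,\gamma]^K$ such that
\[
\E_\tau\ip{\theta}{\phi(\theta)}=\V_v(\Theta)+\gamma v,\qquad\text{and}\qquad \E_\tau\phi_j=0,\quad \E_\tau\phi_j^2\le\gamma\quad\text{for all } j.
\]
\end{lemma}
\begin{proof}
The minimum in \eqref{eq:V} is that of $\sum_ju(j)$ over $u,e\ge0$, subject to $u(j)+e_{\theta j}\ge\theta(j)$ and $\sum_je_{\theta j}\le v$. By linear programming duality, there are $0\le y_{\theta j}\le\lambda_\theta$ with $\sum_\theta y_{\theta j}\le1$ such that
\[
\sum_{\theta,j}y_{\theta j}\theta(j)-v\Lambda=\V_v+1-v,\qquad\text{where }\Lambda=\sum_\theta\lambda_\theta.
\]
The left-hand side is at most $\Lambda(1-v)$, so $\Lambda>1$. Raising $y$ cannot decrease the dual objective, so we may assume that $\sum_\theta y_{\theta j}=1$ for every $j$. Put $\tau=\lambda/\Lambda$ and $\gamma=\Lambda-1$. Put $\phi_j(\theta)=y_{\theta j}/\tau(\theta)-1$ on the support of $\tau$, and $\phi=0$ elsewhere. The two identities follow by substitution. The inequality follows by averaging $(\phi_j+1)(\gamma-\phi_j)\ge0$.
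\end{proof}

In the notation of the lemma, the AM--GM and Cauchy--Schwarz inequalities give $2\sqrt{\gamma v\V_v}\le\sum_j\mathrm{Cov}_\tau(\theta(j),\phi_j)\le\sqrt\gamma\,\Gamma$. Moreover, for every $\tau$ and every $q\in\Delta_{K-1}$,
\[
\Big(\sum_j\sqrt{\Var_\tau\theta(j)}\Big)^2\le\sum_j\frac{\Var_\tau\theta(j)}{q(j)}\le\E_\tau\chi^2(\theta\|q).
\]
Recall that the capacity of \cite{jmlr} is $\cC(\Theta)=\sup_\tau\E_\tau\chi^2(\theta\|\E_\tau\theta)$, and let $\rho(\Theta)=\min_q\max_{\theta\in\Theta}\chi^2(\theta\|q)$ be the chi-squared radius. We have shown that
\begin{equation}\label{eq:compare}
4v\,\V_v(\Theta)\le\Gamma(\Theta)^2\le\min\{\cC(\Theta),\rho(\Theta)\}.
\end{equation}
Finally, let $\tau_0$ pick $j\in[K]$ uniformly, and then pick a maximizer or a minimizer of $\theta(j)$ with equal probability. Then
\begin{equation}\label{eq:tau0}
\Var_{\tau_0}\theta(j)\ge\frac{r_j^2}{4K}\quad\text{for all } j,\qquad\text{and hence}\qquad\cS^*\le2\sqrt K\,\Gamma.
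\end{equation}

\subsection{An Improved Bound}
Fix an integer $L\ge1$. Let $\pi_k=2^{-k}$ for $k\le L$ and $\pi_{L+1}=2^{-L}$. The key step is to write all policies as mixtures with these same weights, in such a way that corresponding components are similar.

\begin{lemma}[Slicing]\label{lem:slice}
Given a policy set $\Theta$, every $\theta\in\Theta$ can be written as $\theta=\sum_{k=1}^{L+1}\pi_k\theta^{(k)}$, with $\theta^{(k)}\in\Delta_{K-1}$, so that the sets $\Theta^{(k)}=\{\theta^{(k)}:\theta\in\Theta\}$ satisfy
\[
\V_0(\Theta^{(k)})\le2^k\,\V_{2^{-k-1}}(\Theta)\qquad\text{for all }k\le L.
\]
\end{lemma}
\begin{proof}
For $l\in[L]$, let $u_l$ be a minimizer in \eqref{eq:V} with $v=2^{-l-1}$. Put $w_0=0$ and $w_k=u_k\wedge\dots\wedge u_L$, so that $w_0\le w_1\le\dots\le w_L$. Extend this chain to $w_a$, for real $a\in[0,L]$, by linear interpolation. By \eqref{eq:excdef},
\[
|(\theta-w_k)_+|\le\sum_{l=k}^L|(\theta-u_l)_+|\le2^{-k}\qquad\text{for }k\in[L].
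\]
The function $a\mapsto|\theta\wedge w_a|$ is continuous, nondecreasing, and zero at $0$. It therefore first equals $1-2^{-k}$ at some $a_k(\theta)\le k$. Define $h_k(\theta)=\theta\wedge w_{a_k(\theta)}$ for $0\le k\le L$, and $h_{L+1}(\theta)=\theta$. The vectors
\[
\theta^{(k)}=\big(h_k(\theta)-h_{k-1}(\theta)\big)/\pi_k
\]
are then distributions, and their mixture is $\theta$.

Fix $k\le L$. Let $\alpha=\min_\theta a_{k-1}(\theta)$ and $\beta=\max_\theta a_k(\theta)$, with the maximum attained at $\theta'$. The map $x\mapsto\min\{\theta(j),x\}$ is nondecreasing and $1$-Lipschitz, so $\pi_k\theta^{(k)}\le w_\beta-w_\alpha$ for every $\theta$. By the definition of $\alpha$, we have $|w_\alpha|\ge1-2^{-k+1}$. Since $w_\beta\le w_k\le u_k$, \eqref{eq:excdef} gives
\[
|w_\beta|=|\theta'\wedge w_\beta|+|(w_\beta-\theta')_+|\le1-2^{-k}+\V_{2^{-k-1}}(\Theta).
\]
Hence $\cS(\Theta^{(k)})\le2^k(|w_\beta|-|w_\alpha|)\le1+2^k\V_{2^{-k-1}}(\Theta)$.
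\end{proof}

\begin{algorithm}[t]
\caption{Sliced EXP4}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $L$
\State \textbf{Initialize:} draw $k\in[L+1]$ with probability $\pi_k$
\For{$t=1,\dots,T$}
\State Apply Lemma~\ref{lem:slice} to $\{\theta_{t,i}\}_{i\in[N]}$, and set $\xi_{t,i}=\theta_{t,i}^{(k)}$
\State Set $b_t=\V_0(\{\xi_{t,i}\}_{i\in[N]})$\label{line:first}
\State Let $\eta_t$ be the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\sum_{s\le t}\min\{\eta b_s,1\}\le\frac{\log N}{\eta}$
\State Set $P_t(i)\propto\exp\big(-\eta_t\sum_{s<t}z_s(i)\big)$ and $x_t=\sum_iP_t(i)\xi_{t,i}$
\State Draw $A_t\sim x_t$, and observe $\ell_t(A_t)$
\State Set $z_t(i)=\I\{\eta_tb_t\le1\}\big(\frac{\xi_{t,i}(A_t)}{x_t(A_t)}-1\big)\ell_t(A_t)$ for all $i\in[N]$\label{line:last}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} computes the slices by solving $L$ linear programs per round, with a fixed rule for ties. Its lines \ref{line:first}--\ref{line:last} are a self-tuned version of EXP4, analyzed in Appendix~\ref{app:exp4}.

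\begin{lemma}\label{lem:exp4}
For any advice $(\xi_{t,i})$ fixed in advance, lines \ref{line:first}--\ref{line:last} have regret at most $6\Phi$ against that advice, where
\[
\Phi=\inf_{\eta>0}\Big\{\frac{\log N}\eta+\sum_{t=1}^T\min\{\eta b_t,b_t,1\}\Big\}.
\]
\end{lemma}

We can now define the quantity that governs the regret. For $v\in(0,1)$, let
\[
\Psi(v)=\inf_{\eta>0}\Big\{\frac{v\log N}\eta+\sum_{t=1}^T\min\big\{\eta\V_v(\Theta_t),\,\V_v(\Theta_t),\,v\big\}\Big\},\qquad\Psi^*=\sup_{0<v<1}\Psi(v).
\]
When $\Theta_t=\Theta$ for all $t$, this is simply
\[
\Psi(v)=\min\Big\{vT,\ \V_v(\Theta)T,\ 2\sqrt{v\,\V_v(\Theta)\,T\log N}\Big\}.
\]

\begin{theorem}\label{thm:upper}
If $\theta_{t,i}\in\Theta_t$ for all $t$ and $i$, then Algorithm~\ref{alg} satisfies
\[
R_T\le12\sum_{k=1}^L\Psi(2^{-k-1})+2^{-L}T.
\]
In particular, $L=\lceil\log_2T\rceil$ gives $R_T\le12\lceil\log_2T\rceil\,\Psi^*+1$.
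\end{theorem}
\begin{proof}
The losses and the advice do not depend on the draw of $k$. Hence, for every expert $i$,
\begin{equation}\label{eq:mix}
\E\sum_t\ell_t(A_t)-\sum_t\ip{\theta_{t,i}}{\ell_t}=\sum_{k=1}^{L+1}\pi_k\Big(\E\Big[\sum_t\ell_t(A_t)\,\Big|\,k\Big]-\sum_t\ip{\theta^{(k)}_{t,i}}{\ell_t}\Big).
\end{equation}
The last summand is at most $2^{-L}T$. For $k\le L$, put $v=2^{-k-1}$, so that $\pi_k=2v$. Lemma~\ref{lem:slice} and the monotonicity of $\V_v$ in the policy set give $\pi_kb_t\le\V_v(\Theta_t)$. Thus $\pi_k\Phi\le2\Psi(v)$, and Lemma~\ref{lem:exp4} bounds the $k$-th summand by $12\Psi(v)$.
\end{proof}

\begin{corollary}\label{cor:gamma}
With $L=\lceil\log_2T\rceil$, Algorithm~\ref{alg} satisfies
\[
R_T\le12L\sqrt{\log N\sum\nolimits_t\Gamma(\Theta_t)^2}+1.
\]
If $\Theta_t=\Theta$ for all $t$, then also $R_T^*\le12(\log_2K+9)\,\Gamma(\Theta)\sqrt{T\log N}$.
\end{corollary}
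\begin{proof}
We have $\Psi(v)\le2\sqrt{v\log N\sum_t\V_v(\Theta_t)}$, so the first claim follows from \eqref{eq:compare}. For the second, we may assume $\Gamma>0$. Put $v_0=\Gamma^2/(4\cS^*)$. By \eqref{eq:range} and \eqref{eq:compare},
\[
\Psi(v)\le\Gamma\sqrt{T\log N}\,\min\big\{1,\sqrt{v/v_0}\big\}\,\I\{v<\cS^*\}.
\]
By \eqref{eq:tau0}, $\cS^*/v_0\le16K$, so at most $\log_2K+5$ powers of two lie in $(v_0,\cS^*)$. The sum of $\sqrt{v/v_0}$ over the powers of two $v\le v_0$ is at most $4$. Now let $L\to\infty$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Examples}

\begin{exmp}[Two Policies]
If $\Theta$ consists of two policies at total variation distance $\delta$, then $\Gamma=\delta$. In contrast, $\sqrt{\cC}$ is of the order of their Hellinger distance \cite{jmlr}, which can be as large as $\sqrt\delta$.
\end{exmp}

\begin{exmp}[Radially Symmetric Policies]\label{ex:flower}
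Following \cite[Example~2]{itw}, take $d$ uniform policies that share a core of mass $1-\epsilon$ and are otherwise disjoint. Then $\sqrt{\cC}=\sqrt{\epsilon(d-1)}$, whereas $\Gamma=\epsilon\sqrt{d-1}$.

This example shows why slicing helps. A mediated learner sees an informative action in only an $\epsilon$ fraction of the rounds. An unrestricted learner can toss one coin at the start. With probability $1-\epsilon$ it plays only the core, and with probability $\epsilon$ it spends \emph{every} round on the $d$ private parts. The expected number of informative rounds is the same, but they now all occur in the same run, where learning is $1/\epsilon$ times faster.
\end{exmp}

\begin{exmp}[Trust Regions]
Suppose that in each round all recommendations satisfy $\chi^2(\theta_{t,i}\|q_t)\le\rho$ for some distribution $q_t$, which need not be known. By Corollary~\ref{cor:gamma} and \eqref{eq:compare},
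\[
R_T\le12\lceil\log_2T\rceil\sqrt{\rho\,T\log N}+1
\]
for any number of actions. No mediated learner has such a guarantee. In Example~\ref{ex:flower}, let $N=d$ be a perfect square, $\epsilon=d^{-1/2}$, and $T=d^{3/2}$. If $q$ puts half of its mass uniformly on the core and half uniformly outside it, then $\chi^2(\theta\|q)=2(1-\epsilon)^2+2\epsilon^2d-1\le3$. Yet \cite[Theorem~4]{itw} shows that every mediated learner has worst-case regret at least $\frac1{18}\sqrt{\epsilon dT}=\frac1{18}T^{2/3}$.
\end{exmp}

\section{An Approach for Fixed Advice}
When the advice is fixed, the learner can also sample a menu of actions in advance and then ignore the experts. This removes the dependence on their number.

\begin{theorem}\label{thm:menu}
Every policy set satisfies $\Rf(\Theta)\le10\sqrt{\cS(\Theta)T}$.
\end{theorem}
\begin{proof}
Let $u(j)=\max_\theta\theta(j)$, $s=|u|=\cS(\Theta)$, and $r=1-1/s$. We may assume $s>1$. Choose $n$ with $r^n\le1/(10T)$, and draw actions $X_1,\dots,X_n$ independently from $u/s$. The learner treats them as the arms of an $n$-armed bandit. For $i\in[n]$, put
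\[
p_i=(1-r)r^{i-1},\qquad\eta_i=r^{(i-1)/4}/\sqrt T.
\]
The learner runs mirror descent from $x_1=p/|p|$, with the usual importance-weighted estimates $\hat\ell_t\ge0$. The regularizer is $-2\sum_i\sqrt{x(i)}/\eta_i$, a weighted form of the one underlying \cite{audibert}. Its Bregman divergence is
\[
D(y,x)=\sum_l\frac{\big(\sqrt{y(l)}-\sqrt{x(l)}\big)^2}{\eta_l\sqrt{x(l)}}.
\]
The basic mirror descent inequality \cite[Chapter~28]{book} gives, for the point mass $e_i$,
\[
\sum_t\ip{x_t-e_i}{\hat\ell_t}\le D(e_i,x_1)+\sum_t\sup_{y\ge0}\big\{\ip{x_t-y}{\hat\ell_t}-D(y,x_t)\big\}.
\]
Since $a-b\le2\sqrt a(\sqrt a-\sqrt b)$ for $a,b\ge0$, the supremum is at most $\sum_l\eta_lx_t(l)^{3/2}\hat\ell_t(l)^2$. The conditional mean of this sum is at most $\sum_l\eta_l\sqrt{x_t(l)}\le\|\eta\|_2$. So, for every menu, the regret against arm $i$ is at most
\[
B_i=\frac1{\eta_i\sqrt{x_1(i)}}+\sum_l\frac{\sqrt{x_1(l)}}{\eta_l}+T\|\eta\|_2.
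\]

Now fix $\theta\in\Theta$. In the analysis only, \emph{accept} each $X_i$ independently with probability $\theta(X_i)/u(X_i)$. Each index is accepted with probability $1/s$, and given the set of accepted indices, the accepted actions have law $\theta$. Compare the learner with the first accepted action, or with $\theta$ itself if there is none. This comparator has mean $\theta$, so the regret against $\theta$ is at most $\sum_ip_iB_i+r^nT$. Summing geometric series gives $\sum_i\sqrt{p_i}/\eta_i\le4\sqrt{sT}$ and $T\|\eta\|_2\le\sqrt{2sT}$. Since $0.9\le|p|\le1$, the regret is at most $(4+4/\sqrt{0.9}+\sqrt2)\sqrt{sT}+0.1\le10\sqrt{sT}$.
\end{proof}

When $\cS$ is close to $1$, the whole menu is usually accepted. We then need very small regret against the uniform distribution on the menu. Guarantees of this kind go back to \cite{evendar}. They were obtained under bandit feedback in \cite{muller}, with a linear dependence on the number of arms. We need a square-root dependence, which we prove in Appendix~\ref{app:exp4}.

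\begin{lemma}\label{lem:safe}
Let $n\ge2$, $\alpha\in(0,1/2]$, and $B=4\sqrt{nT\log(n/\alpha)}$. There is an $n$-armed bandit algorithm with regret at most $\alpha B$ against the uniform distribution and at most $B$ against every arm.
\end{lemma}

Combining menus with slicing leads to the quantity
\[
\Upsilon_T(\Theta)=\sup_{0<v<1}\min\Big\{vT,\ \V_v(\Theta)\sqrt T,\ \sqrt{v\,\V_v(\Theta)\,T}\Big\},
\]
which is at most $\frac12\Gamma(\Theta)\sqrt T$ by \eqref{eq:compare}.

\begin{theorem}\label{thm:fixed}
Every policy set satisfies $\Rf(\Theta)\le C\big(1+\Upsilon_T(\Theta)\log^3T\big)$.
\end{theorem}
\begin{proof}
We first show that any policy set $\Theta'$, with $b=\V_0(\Theta')$, satisfies
\begin{equation}\label{eq:oneslice}
\Rf(\Theta')\le C\big(1+\min\{T,\,b\sqrt T,\,\sqrt{bT}\}\log^2T\big).
\end{equation}
For $b\ge1$, this follows from Theorem~\ref{thm:menu} and the trivial bound $T$.

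For $b<1$, draw a menu of size $n=\lceil\log_2T\rceil+1$ as in the proof of Theorem~\ref{thm:menu}. Run the algorithm of Lemma~\ref{lem:safe} on it with $\alpha=1/T$. Given $\theta$, compare with the uniform distribution on the accepted indices, or with $\theta$ if there are none. Again the comparator has mean $\theta$. Each index is rejected with probability $b/(1+b)\le\min\{b,1/2\}$. So some index is rejected with probability at most $nb$, and all are rejected with probability at most $1/T$. The regret is therefore at most $B/T+nbB+1$, where $B=O(\sqrt T\log T)$. This proves \eqref{eq:oneslice}.

As in \eqref{eq:mix}, any decomposition of the policies with common weights $\pi_k$ gives
\begin{equation}\label{eq:subadd}
\Rf(\Theta)\le\sum_k\pi_k\Rf(\Theta^{(k)}).
\end{equation}
Use Lemma~\ref{lem:slice} with $L=\lceil\log_2T\rceil$. The last slice contributes at most $1$. For $k\le L$ and $v=2^{-k-1}$, we have $\pi_k=2v$ and $\V_0(\Theta^{(k)})\le\V_v(\Theta)/(2v)$. By \eqref{eq:oneslice}, slice $k$ contributes at most $C(\pi_k+2\Upsilon_T\log^2T)$. Summing over $k$ completes the proof.
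\end{proof}

\section{Lower Bounds}
An unrestricted learner can outperform the best expert by far more than the regret we want to prove. It is therefore not enough to show that the learner fails to find that expert with constant probability. The next lemma shows that it gains almost nothing.

\begin{lemma}\label{lem:code}
For each $t$, let $\tau_t$ be a distribution on $\Theta_t$, and let $\mu_t:\Theta_t\to[-\beta_t,\beta_t]^K$, with $\beta_t\le1/2$. Assume that $\E_{\tau_t}\mu_{t,j}=0$ and $\E_{\tau_t}\mu_{t,j}^2\le\sigma_t^2$ for all $j$. Put $\lambda=\sqrt{2\log K}$, and suppose that
\begin{equation}\label{eq:cond}
\sum_t\sigma_t^2\le\frac{\log N}{80}\qquad\text{and}\qquad\lambda\Big(1+2\sum_t\beta_t^2\Big)\le N^{1/4}.
\end{equation}
Then
\[
R_T^*\ge\sum_t\E_{\tau_t}\ip{\theta}{\mu_t(\theta)}-5N^{-1/5}\sum_t\beta_t.
\]
\end{lemma}
\begin{proof}
Draw all $\theta_{t,i}\sim\tau_t$ independently, and draw $I\in[N]$ uniformly. Given these, let the $\ell_t(j)$ be independent Bernoulli variables with means $\frac12-\mu_{t,j}(\theta_{t,I})$. Write $m_{t,i}=\mu_{t,A_t}(\theta_{t,i})$. The expected regret against expert $I$ is
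\[
\sum_t\E_{\tau_t}\ip{\theta}{\mu_t(\theta)}-\sum_t\E\,m_{t,I}.
\]
The instance is drawn before the game, so it suffices to show that $\E\,m_{t,I}\le5\beta_tN^{-1/5}$ for every learner.

Let $\PP_i$ be the law given $I=i$, and let $\PP_0$ be the law under which all losses are fair coins. Let $\cF_t$ be generated by the learner's random seed and its observations up to the end of round $t$. On $\cF_t$, the density of $\PP_i$ with respect to $\PP_0$ is
\[
\prod_{s\le t}\big(1+2(1-2\ell_s(A_s))\,m_{s,i}\big).
\]
Let $W_{t,i}$ be this $\PP_0$-martingale, stopped when it first exceeds $N^{1/4}$. Let $J_t=\{i:W_{t-1,i}\le N^{1/4}\}$ be the set of experts not stopped before round $t$. Put $Q_t=\E_0\sum_iW_{t,i}^2$. This sequence is nondecreasing, and $Q_0=N$.

The advice of round $t$ is independent of $\cF_{t-1}$ and across experts. Let $c\in\mathbb{R}^N$ be $\cF_{t-1}$-measurable, with $c\ge0$. Bound the value at $A_t$ by the maximum over the $K$ actions. Hoeffding's lemma and the sub-Gaussian maximal inequality then give
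\begin{equation}\label{eq:max}
\E_0\Big[\sum_ic_im_{t,i}\,\Big|\,\cF_{t-1}\Big]\le\lambda\beta_t\|c\|_2,\qquad
\E_0\Big[\sum_ic_im_{t,i}^2\,\Big|\,\cF_{t-1}\Big]\le\sigma_t^2|c|+\frac{\lambda\beta_t^2}2\|c\|_2.
\end{equation}

We have $Q_t=Q_{t-1}+4\,\E_0\sum_{i\in J_t}W_{t-1,i}^2m_{t,i}^2$. Apply the second bound in \eqref{eq:max} with $c_i=W_{t-1,i}^2\I\{i\in J_t\}$. For this choice, $\E_0\|c\|_2\le N^{1/4}\sqrt{Q_{t-1}}\le N^{-1/4}Q_{t-1}$. Hence
\[
Q_t\le Q_{t-1}\big(1+4\sigma_t^2+2\lambda\beta_t^2N^{-1/4}\big),
\]
and \eqref{eq:cond} yields $Q_T\le eN^{21/20}$.

Now split $\E\,m_{t,I}$ according to whether $I\in J_t$. By a change of measure and the first bound in \eqref{eq:max},
\[
\E\big[m_{t,I}\,\I\{I\in J_t\}\big]=\frac1N\,\E_0\sum_{i\in J_t}W_{t-1,i}\,m_{t,i}\le\frac{\lambda\beta_t\sqrt{Q_T}}N\le\sqrt e\,\beta_tN^{-1/5},
\]
where we used $\lambda\le N^{1/4}$. By optional stopping,
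\[
\PP(I\notin J_t)=\frac1N\sum_i\E_0\big[W_{t-1,i}\,\I\{W_{t-1,i}>N^{1/4}\}\big]\le\frac{Q_T}{N^{5/4}}\le eN^{-1/5}.
\]
Since $m_{t,I}\le\beta_t$ and $\sqrt e+e\le5$, the claim follows.
\end{proof}

\subsection{Arbitrary Sets and Horizons}
The next theorem matches Theorem~\ref{thm:upper} for every sequence of policy sets.

\begin{theorem}\label{thm:lower}
For any policy sets $\Theta_1,\dots,\Theta_T$ and any $N\ge T^5(1+\log K)^2$,
\[
\tfrac1{10}\Psi^*-1\ \le\ R_T^*\ \le\ 12\lceil\log_2T\rceil\,\Psi^*+1.
\]
\end{theorem}
\begin{proof}
Only the lower bound remains to be proved. Fix $v\in(0,1)$, and write $V_t=\V_v(\Theta_t)$ and $g_t=\min\{\eta V_t,V_t,v\}$. If all $V_t$ vanish, then $\Psi(v)=0\le R_T^*$. Otherwise, by continuity, we can choose $\eta$ with $\eta\sum_tg_t=v\log N$. For this choice, $\Psi(v)\le2\sum_tg_t$.

If $V_t=0$, take any $\tau_t$ and $\mu_t=0$. Otherwise, take $(\tau_t,\gamma_t,\phi_t)$ from Lemma~\ref{lem:dual}, and set
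\[
\mu_t=a_t\phi_t,\qquad a_t=\frac{g_t}{5(V_t+\gamma_tv)}.
\]
Then $\E_{\tau_t}\ip{\theta}{\mu_t(\theta)}=g_t/5$. Since $g_t\le\min\{V_t,v\}$, we have $a_t\max\{1,\gamma_t\}\le1/5$, so we may take $\beta_t=1/5$. For the variances we may take
\[
\sigma_t^2=a_t^2\gamma_t\le\frac{g_t^2}{100\,vV_t}\le\frac{\eta g_t}{100\,v},
\]
which sum to at most $(\log N)/100$. Also, $\lambda(1+2T/25)\le T\sqrt{\log K}\le N^{1/4}$. Thus \eqref{eq:cond} holds, and Lemma~\ref{lem:code} gives $R_T^*\ge\Psi(v)/10-TN^{-1/5}\ge\Psi(v)/10-1$.
\end{proof}

The proof of Lemma~\ref{lem:code} applies \eqref{eq:max} separately to the action that is played and to the action that is observed. So the lower bound also holds for a learner that pays for one action while observing another of its choice. In this regime, making exploration free improves the regret by at most a logarithmic factor and an additive constant.

\subsection{A Closed Form for Long Horizons}
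For a single policy set, the condition on $N$ can be made independent of $T$, and we obtain the rate \eqref{eq:gamma}.

\begin{theorem}\label{thm:closed}
Let $\Theta_t=\Theta$ for all $t$, with $\Gamma=\Gamma(\Theta)>0$. If $N\ge(100K/\min\{1,\Gamma\})^5$ and $T\ge K\log N$, then
\[
\tfrac1{15}\,\Gamma\sqrt{T\log N}\ \le\ R_T^*\ \le\ 12(\log_2K+9)\,\Gamma\sqrt{T\log N}.
\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:gamma}. For the lower bound, let $\tau$ be the equal mixture of $\tau_0$ and a maximizer in \eqref{eq:gamma}, and let $s_j=\sqrt{\Var_\tau\theta(j)}$. The variance is concave in $\tau$. Hence $\sum_js_j\ge\Gamma/\sqrt2$ and, by \eqref{eq:tau0}, $s_j\ge r_j/\sqrt{8K}$. In every round, use $\tau$ and
\[
\mu_j(\theta)=\sigma\,\frac{\theta(j)-\E_\tau\theta(j)}{s_j},\qquad\sigma^2=\frac{\log N}{80\,T},
\]
with $\mu_j=0$ if $r_j=0$. Then $|\mu_j|\le\beta$, where $\beta=\sigma\sqrt{8K}\le1/2$. Using $K\le N^{1/5}/100$ and $\log^{3/2}N\le37N^{1/20}$, we get
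\[
\lambda(1+2T\beta^2)=\sqrt{2\log K}\,\Big(1+\frac{K\log N}5\Big)\le K\log^{3/2}N\le N^{1/4}.
\]
Lemma~\ref{lem:code} therefore gives
\[
R_T^*\ge\sigma T\Big(\frac\Gamma{\sqrt2}-5\sqrt{8K}\,N^{-1/5}\Big)\ge0.6\,\sigma T\,\Gamma\ge\frac{\Gamma\sqrt{T\log N}}{15}.\qedhere
\]
\end{proof}

\subsection{Fixed Advice}
Let $\delta(\Theta)$ be the diameter of $\Theta$ in total variation. For a distribution $\tau$ on $\Theta$ with mean $m=\E_\tau\theta$, define
\[
G_\tau(s)=\E_\tau\sum_j\theta(j)\,\I\{\theta(j)\ge s\,m(j)\}.
\]
This is the probability that the information density between the policy and the action is at least $\log s$. The following lemma is proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Every policy set satisfies $\Rf(\Theta)\ge\frac16\delta(\Theta)\sqrt T$. Moreover, for every $\tau$ and every $s\ge2$,
\[
\Rf(\Theta)\ge\tfrac1{48}\,G_\tau(s)\sqrt{T\min\{s,T\}}.
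\]
\end{lemma}

Call $\Theta$ \emph{flat} if there are numbers $h_j$ such that $\theta(j)\in\{0,h_j\}$ for all $\theta\in\Theta$ and $j\in[K]$. Any set of uniform policies with a common support size is flat.

\begin{theorem}\label{thm:flat}
For every flat policy set and every $T$,
\[
\tfrac1{144}\Upsilon_T(\Theta)\ \le\ \Rf(\Theta)\ \le\ C\big(1+\Upsilon_T(\Theta)\log^3T\big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:fixed}. Write $R=\Rf(\Theta)$. Fix $v$ with $\V_v>0$, take $(\tau,\gamma,\phi)$ from Lemma~\ref{lem:dual}, and let $p_j=\tau\{\theta(j)>0\}$. Flatness gives $G_\tau(s)=\sum_jh_jp_j\I\{p_j\le1/s\}$. Since $\phi_j\in[-1,\gamma]$ has mean zero,
\[
\V_v+\gamma v=\sum_jh_j\,\E_\tau\big[\phi_j\,\I\{\theta(j)>0\}\big]\le\sum_jh_j\min\{\gamma p_j,1-p_j\}=\int_0^\gamma G_\tau(1+y)\,dy.
\]
By the first part of Lemma~\ref{lem:tail},
\[
\int_0^1G_\tau(1+y)\,dy\le2\sum_jh_jp_j(1-p_j)=2\,\E_\tau|(\theta-m)_+|\le2\delta\le\frac{12R}{\sqrt T}.
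\]
So if $\gamma\le1$, then $\V_v\sqrt T\le12R$. By the second part, $G_\tau(1+y)\le48R\,(1/\sqrt{yT}+1/T)$ for $y\ge1$. So if $\gamma>1$, then
\[
\V_v+\gamma v\le96R\sqrt{\gamma/T}+48R\,\gamma/T.
\]
For $1<\gamma\le T$, this and $\V_v+\gamma v\ge2\sqrt{\gamma v\V_v}$ give $\sqrt{v\V_vT}\le72R$. For $\gamma>T$, it gives $vT\le144R$. In each case, the minimum in the definition of $\Upsilon_T$ is at most $144R$.
\end{proof}

Table~\ref{tab} lists the resulting rates for the families studied in \cite{itw}; the derivations are in Appendix~\ref{app:table}. In the last row $\Upsilon_T$ is of order $\epsilon\sqrt{KT}$, so flatness cannot be dropped from Theorem~\ref{thm:flat}.

\begin{table}[h]
\centering
\caption{Fixed advice and large $T$. Rates are up to constants, and up to logarithms where starred.}\label{tab}
\begin{tabular}{lcc}
\hline
Policy set & Lower bound for mediated learners \cite{itw} & $\Rf(\Theta)$\\
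\hline
Two policies (Hellinger distance $H$) & $H\sqrt T$ & $\delta\sqrt T$\\
Radially symmetric & $\sqrt{\epsilon dT}$ & $\epsilon\sqrt{dT}$\\
Multi-task, $q$ actions per section & $\sqrt{KT}$ & $\sqrt{qT}$\\
Uniform on all actions but one & --- & $\sqrt T/K$ $^*$\\
$\epsilon$-uniform & $\epsilon\sqrt{KT}$ & $\epsilon\sqrt{(1+\epsilon K)T}$ $^*$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
In the original protocol of bandits with expert advice, the value of agreement among many experts is described by the function $v\mapsto\V_v$, and for long horizons by $\Gamma$. Mediated learners, including EXP4, can miss this rate by a polynomial factor. Our guarantees concern expected regret against an oblivious environment. They average over a choice made once before the game, and we claim no high-probability version and no version for adaptive adversaries. They also do not apply when mediation is imposed by the application.

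Two questions remain. One is to close the logarithmic gap in Theorems~\ref{thm:lower} and~\ref{thm:closed}. The other is to characterize the regret under fixed advice for sets that are not flat, where the $\epsilon$-uniform family shows that Theorem~\ref{thm:fixed} can be loose.

\appendices

\section{Proofs of Lemmas \ref{lem:exp4} and \ref{lem:safe}}\label{app:exp4}
Both proofs use the standard inequality for exponential weights. Let $P_t(i)\propto P_1(i)\exp(-\eta_t\sum_{s<t}y_s(i))$, where $\eta_t>0$ is nonincreasing and $\eta_ty_t(i)\ge-1$. Then, for every $i$,
\begin{equation}\label{eq:ew}
\sum_t\big(\ip{P_t}{y_t}-y_t(i)\big)\le\frac{\log(1/P_1(i))}{\eta_T}+\sum_t\eta_t\ip{P_t}{y_t^2}.
\end{equation}
Indeed, $F_t(\eta)=-\frac1\eta\log\sum_iP_1(i)e^{-\eta\sum_{s\le t}y_s(i)}$ is nonincreasing in $\eta$. So the differences $F_t(\eta_t)-F_{t-1}(\eta_t)$ sum to at most $F_T(\eta_T)\le\sum_ty_t(i)+\log(1/P_1(i))/\eta_T$. Each difference is at least $\ip{P_t}{y_t}-\eta_t\ip{P_t}{y_t^2}$, because $e^{-x}\le1-x+x^2$ for $x\ge-1$.

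We also use the shifted estimates of \cite{jmlr}. Let $P$ have full support, let $x=\sum_iP(i)\xi_i$ and $A\sim x$, and put $z(i)=(\xi_i(A)/x(A)-1)\ell(A)$. Then $z(i)\ge-1$ and $\ip Pz=0$, and
\begin{equation}\label{eq:est}
\E z(i)=\ip{\xi_i-x}\ell,\qquad\E\ip P{z^2}\le\sum_{j:x(j)>0}\frac{\sum_iP(i)\xi_i(j)^2}{x(j)}-1\le\sum_j\max_i\xi_i(j)-1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exp4}]
The rates $\eta_t\le1$ are deterministic and nonincreasing. Apply \eqref{eq:ew} to $y_t=z_t$, and use \eqref{eq:est} in the rounds with $\eta_tb_t\le1$. Every other round adds at most $1$ to the regret. The regret is thus at most
\[
\frac{\log N}{\eta_T}+\sum_t\min\{\eta_tb_t,1\}\le\frac{3\log N}{\eta_T},
\]
because the rounds with $\eta_t=2^{-l}$ contribute at most $2^l\log N$ to the sum.

Suppose that $\eta_T<1$. Then $\eta'=2\eta_T\le1$ satisfies $\sum_t\min\{\eta'b_t,1\}>(\log N)/\eta'$. In the definition of $\Phi$, the first term is at least $(\log N)/\eta'$ if $\eta\le\eta'$, and the second term is at least that much if $\eta>\eta'$. Hence $\Phi\ge(\log N)/(2\eta_T)$, as required.

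Suppose that $\eta_T=1$. Then $\sum_t\min\{b_t,1\}\le\log N$, which implies $\Phi\ge\sum_t\min\{b_t,1\}$. This sum bounds the regret, since $\ip{x_t-\xi_{t,i}}{\ell_t}\le|(x_t-\xi_{t,i})_+|\le\min\{b_t,1\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Put $\eta=\sqrt{\log(n/\alpha)/(4nT)}$ and $c=4\eta n$, so that $B=2cT$. If $c>1$, then $B>T$, and playing uniformly suffices.

Otherwise, use $n+1$ experts: $\xi_0$ is uniform, and $\xi_i$ is the point mass on arm $i\in[n]$. Run exponential weights with rate $\eta$, prior $(1-\alpha,\alpha/n,\dots,\alpha/n)$, and the penalized estimates $y_t(i)=z_t(i)+c\,\I\{i\ge1\}$, where $z_t$ is as in \eqref{eq:est}. Write $a_t=1-P_t(0)$. By \eqref{eq:est} and Jensen's inequality, conditionally on the past,
\[
\E\ip{P_t}{z_t^2}\le\sum_{j=1}^n\frac{P_t(0)/n^2+P_t(j)}{P_t(0)/n+P_t(j)}-1\le\sum_{j=1}^n\frac{P_t(j)}{P_t(0)/n+P_t(j)}\le na_t.
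\]
It follows that $\eta\,\E\ip{P_t}{y_t^2}\le2\eta(n+c^2)a_t\le ca_t=\ip{P_t}{y_t}$. So \eqref{eq:ew} gives $-\E\sum_ty_t(i)\le\log(1/P_1(i))/\eta$ for every $i$. The regret against $\xi_0$ is therefore at most $2\alpha/\eta\le\alpha B$. The regret against any arm is at most $\log(n/\alpha)/\eta+cT=B$.
\end{proof}

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}
Choose $\theta,\theta'\in\Theta$ and $U\subseteq[K]$ with $\theta(U)-\theta'(U)=\delta$. Let $\ell_t(j)=\frac12+\frac12\zeta_t\I\{j\in U\}$, with independent uniform signs $\zeta_t$. Every learner has expected loss $T/2$. By Khintchine's inequality, the better of the two policies has expected loss
\[
\frac T2-\frac\delta4\,\E\Big|\sum_t\zeta_t\Big|\le\frac T2-\frac\delta4\sqrt{T/2}.
\]
This proves the first claim. It also proves the second for $2\le s\le16$, because $G_\tau(s)\le2\,\E_\tau|(\theta-m)_+|\le2\delta$. As $G_\tau$ is nonincreasing, it remains to show that $\Rf\ge\frac1{24}G_\tau(s)\sqrt{sT}$ for $16\le s\le9T$.

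Let $U_\theta=\{j:\theta(j)\ge s\,m(j)>0\}$ and $c_j=\frac s2\,\tau\{\theta:j\in U_\theta\}$. By Markov's inequality, $c_j\le1/2$. Put $\Delta=\frac1{12}\sqrt{s/T}\le\frac14$. In environment $\theta$, the losses are independent Bernoulli variables with means
\[
\tfrac12+\Delta\big(c_j-\I\{j\in U_\theta\}\big).
\]
In environment $0$, the means are $\frac12+\Delta c_j$. The term $c_j$ charges the learner for searching for $U_\theta$.

Draw $\theta\sim\tau$. We have $\sum_jm(j)c_j=\frac12\E_\tau\sum_{j\in U_\theta}s\,m(j)\le\frac12G_\tau(s)$. So policy $\theta$, in environment $\theta$, has average expected loss at most $T/2-\Delta T\,G_\tau(s)/2$. It therefore suffices to show that every learner has average expected loss at least $T/2$.

Define $Y=\frac1T\sum_tc_{A_t}$ and $Z_\theta=\frac1T\sum_t\I\{A_t\in U_\theta\}$, which both lie in $[0,1]$. The learner's expected loss in environment $\theta$ is $T/2+\Delta T\,\E_\theta[Y-Z_\theta]$. Write $y=\E_0Y$, so that $\E_\tau\E_0Z_\theta=2y/s$.

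Let $D_\theta$ be the KL-divergence of the law of the history in environment $0$ from its law in environment $\theta$. Two Bernoulli laws with means in $[\frac14,\frac34]$ at distance $\Delta$ have divergence at most $6\Delta^2$. By the chain rule, $D_\theta\le6\Delta^2T\,\E_0Z_\theta$, and so $\E_\tau D_\theta\le y/12$.

For any $[0,1]$-valued function $X$ of the history,
\[
\big(\sqrt{\E_\theta X}-\sqrt{\E_0X}\big)^2\le\int\big(\sqrt{d\PP_\theta}-\sqrt{d\PP_0}\big)^2\le D_\theta.
\]
Hence $\E_\theta Z_\theta\le2\E_0Z_\theta+2D_\theta$ and $\E_\theta Y\ge y/2-D_\theta$. Averaging over $\theta$ gives
\[
\E_\tau\E_\theta[Y-Z_\theta]\ge y\Big(\frac12-\frac4s-\frac14\Big)\ge0,
\]
which completes the proof.

\section{The Rates in Table \ref{tab}}\label{app:table}
Assume that $T\ge K$. All lower bounds follow from Lemma~\ref{lem:tail} with $\tau$ uniform.

\emph{Two policies.} Split each policy into the common part, of mass $1-\delta$, and the rest. Then \eqref{eq:subadd} and Theorem~\ref{thm:menu} give $\Rf\le10\delta\sqrt{2T}$. The lower bound is $\delta\sqrt T/6$.

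\emph{Radially symmetric policies.} The same split gives $\Rf\le10\epsilon\sqrt{dT}$, and $G_\tau(d)=\epsilon$.

\emph{Multi-task policies.} The actions form sections of size $q\ge2$, and $\Theta$ contains every uniform policy with one action from each section. Here $\cS=q$ and $G_\tau(q)=1$.

\emph{Uniform on all actions but one.} Here $\V_0=\delta=1/(K-1)$, and the upper bound is \eqref{eq:oneslice}.

\emph{$\epsilon$-uniform policies.} These are $\theta_a=(1-\epsilon)\nu+\epsilon e_a$ for $a\in[K]$, where $\nu$ is uniform and $0<\epsilon\le1$. We have $\delta=\epsilon$ and $G_\tau(1+\epsilon(K-1))\ge\epsilon$, which gives the lower bound.

For the upper bound, draw a uniformly random set $S$ of $n=1+\lceil\epsilon(K-1)\rceil$ actions. Run the algorithm of Lemma~\ref{lem:safe} on $S$ with $\alpha=\epsilon/2$. Let $\nu_S$ be uniform on $S$, and let $\kappa=\epsilon(K-1)/(n-1)\le1$. The comparator $\nu_S+\kappa\,\I\{a\in S\}(e_a-\nu_S)$ has mean
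\[
\nu+\kappa\,\frac{n-1}{K-1}(e_a-\nu)=\theta_a.
\]
So the regret is at most $(\alpha+\kappa n/K)B\le10\epsilon\sqrt{nT\log(2n/\epsilon)}$, where $n\le2+\epsilon K$.

Finally, for this family a constant $u$ is optimal in \eqref{eq:V}, by symmetry and convexity. This gives $\V_v=(K-1)(\epsilon-v)_+$, and hence $\Upsilon_T=\frac\epsilon2\sqrt{(K-1)T}$.

\end{document}
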